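# On the Local Convergence of Multiplier Methods with Approximate Minimization and Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Nguyen Dinh Hoa [1] proved that a multiplier method which converges Q-linearly with exact minimization still converges when the minimization errors are small and tend to zero. His result covers every continuous update formula, but it needs linearly independent constraint gradients. For the Hestenes–Powell formula this assumption has since been removed, at the price of stronger conditions on the errors. Fernández and Solodov [3] and Izmailov, Kurennoy and Solodov [4] tie the error to the current optimality residual, in the spirit of Bertsekas' test [2]; see [5], [6] for conic and composite problems. Rockafellar [7] uses summable errors. The second-order formulae of Buys and Tapia [8] need independent gradients, and their conic extension [9] assumes nondegeneracy. We know of no published result which determines the admissible errors for a general formula when the multipliers are not unique.

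We solve this problem locally, for equality constraints, a fixed penalty constant, and $C^\infty$ data and formulae. We assume that the Hessian of the augmented Lagrangian is invertible and that exact steps reduce the distance to the multiplier set Q-linearly. No constraint qualification is used.

- Every formula has an exponent $p\in\{1,2,\dots,\infty\}$, determined by finite runs of the method. For finite $p$, the method converges if the errors $e_k$ have small $\sum\|e_k\|^p$. For nonincreasing tolerances, and outside a nowhere dense set of multipliers, $p$-summability is also necessary. For $p=\infty$ and analytic data, small errors tending to zero suffice (Proposition 3.1).
- Every formula can be modified, without changing its exact steps, so that all small errors tending to zero are admissible (Proposition 4.1). Thus the conclusion of [1] is recovered without regularity.
- At a noncritical multiplier and for a large penalty constant, the truncated formula of Buys has $p\ge2$ and that of Tapia has $p\ge3$, although their exact steps coincide. Both bounds are attained (Section V).

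At a regular point [1] needs only continuity of the formula, whereas our proofs use smoothness.

The limit map of Lemma 2.3 is classical (Falconer [10]). It was used to study drift caused by random noise by Katzenberger [11] and by Li, Wang and Arora [12]. The norm in Lemma 2.6 is a fading memory norm in the sense of Boyd and Chua [13]. The modification in Section IV is Halpern's anchoring [14], with a weight set by the minimization error.

**II. The multiplier method.** We study the problem

$$\text{(1)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)=0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are of class $C^\infty$. For a fixed $C>0$ put

$$F(x,u)=f(x)+u^Tg(x),\qquad L(x,u,C)=F(x,u)+\tfrac C2\|g(x)\|^2 .$$

Let $g(x^*)=0$, $\nabla_xF(x^*,u^*)=0$ and $A=\nabla g(x^*)^T$. The multipliers of $x^*$ form the affine set $\Lambda=u^*+\ker A^T$. It is a single point exactly when $x^*$ is *regular*, that is, when $A$ has rank $m$.

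Let $P$ be the orthogonal projector onto $\ker A^T$ and let $Q=I-P$. Then $d(u)=\|Q(u-u^*)\|$ is the distance from $u$ to $\Lambda$. We write $\mathcal B_\rho$ for the closed ball of radius $\rho$ about $u^*$. The letter $K$ denotes constants independent of the errors and of the number of iterations. Our first assumption is

(A1) *$B=\nabla^2_{xx}L(x^*,u^*,C)$ is invertible.*

The equation $\nabla_xL(x,u,C)=0$ then defines a smooth function $x(u)$ near $u^*$, with $x(s)=x^*$ for $s\in\Lambda$. If $B$ is positive definite, $x(u)$ is the local minimizer of $L(\cdot,u,C)$. Near $(x^*,u^*)$ we have

$$\text{(2)}\qquad \|x(u)-x^*\|\le Kd(u),\qquad K^{-1}\|x-x(u)\|\le\|\nabla_xL(x,u,C)\|\le K\|x-x(u)\| .$$

So the error may equally be measured by $\|\nabla_xL\|$.

DEFINITION 2.1. An *update formula* is a function $U(x,u,C)\in R^m$, defined near $(x^*,u^*)$, with $U(x^*,s,C)=s$ for all $s\in\Lambda$ near $u^*$.

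DEFINITION 2.2. The *multiplier method with errors $e_k$* is the following algorithm.

Step 1. Choose $u^0$ and put $k=0$.

Step 2. Compute the approximate solution $x^k=x(u^k)+e_k$.

Step 3. Put $u^{k+1}=U(x^k,u^k,C)$, increase $k$ by one and return to Step 2.

Write $W(e,u)=U(x(u)+e,u,C)$. The exact step is $V(u)=W(0,u)$. Our second assumption is

(A2) *$U$ is of class $C^\infty$, and $d(V(u))\le\alpha\,d(u)$ near $u^*$ for some $\alpha\in(0,1)$.*

Both assumptions are in force throughout Sections II–IV, and we fix $\beta\in(\alpha,1)$. By *the analytic case* we mean that $f$, $g$ and $U$ are real analytic.

LEMMA 2.3. *Near $u^*$ the iterates $V^k$ converge to a $C^\infty$ map $\pi$ with values in $\Lambda$, and $\pi\circ V=\pi$, $\|\pi(u)-u\|\le Kd(u)$. In the analytic case $\pi$ is analytic.*

Proof. Since $V$ is the identity on $\Lambda$, we have $\|V(u)-u\|\le Kd(u)$. Hence, for $u$ in a small ball, $u_k=V^k(u)$ is defined for all $k$, $d(u_k)\le\alpha^kd(u)$, and $u_k$ converges uniformly. This gives everything except the regularity of $\pi$.

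Let $\sigma_k$ be the orthogonal projection of $u_k$ on $\Lambda$. Then $DV(\sigma_k)P=P$ and $\|QDV(\sigma_k)Q\|\le\alpha$. So, for a large constant $\Gamma$, every $DV(\sigma_k)$ is nonexpansive in the norm $\|z\|_*=\|Pz\|+\Gamma\|Qz\|$.

Let $z_k$ be a partial derivative of $u_k$ of order $i\ge1$. We show by induction on $i$ that, uniformly in $u$,

$$z_k=O(1),\qquad Qz_k=O(\beta^k),\qquad z_{k+1}-z_k=O(\beta^k).$$

By the chain rule $z_{k+1}=DV(u_k)z_k+r_k$. Here $r_k$ is a sum of terms $D^jV(u_k)[z^1,\dots,z^j]$ with $j\ge2$, and the $z^l$ are derivatives of $u_k$ of lower order. As $D^jV(\sigma_k)[Pz^1,\dots,Pz^j]=0$, the induction hypothesis gives $r_k=O(\beta^k)$. Also $DV(u_k)=DV(\sigma_k)+O(\alpha^k)$. Thus

$$\|z_{k+1}\|_*\le(1+K\alpha^k)\|z_k\|_*+K\beta^k,$$

and $z_k$ is bounded. Consequently $z_{k+1}=DV(\sigma_k)z_k+O(\beta^k)$. This yields first $Qz_k=O(\beta^k)$ and then $z_{k+1}-z_k=(DV(\sigma_k)-I)Qz_k+O(\beta^k)=O(\beta^k)$. So all derivatives converge uniformly.

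In the analytic case $V$ extends holomorphically and fixes the complexification of $\Lambda$. The inequality $d(V(u))\le\beta d(u)$ then holds in a complex neighborhood of $u^*$. The first paragraph of the proof applies there, so $\pi$ is a uniform limit of holomorphic maps. ∎

Take $s\in\Lambda$ near $u^*$, a finite string $\mathbf e=(e_0,\dots,e_{N-1})$ and a small number $t$. Start the method at $s$, commit the errors $te_0,\dots,te_{N-1}$, and take exact steps afterwards. The limit is $\Pi(s,t\mathbf e)=\pi(u^N)$.

DEFINITION 2.4. Let $p(s)$ be the supremum of the integers $q\ge1$ such that $\Pi(s,t\mathbf e)-s=O(t^q)$ as $t\to0$ for every finite string $\mathbf e$. The *exponent* of $U$ at $u^*$ is

$$p=\lim_{\rho\to0}\ \min\{p(s):s\in\Lambda\cap\mathcal B_\rho\}.$$

The multiplier $u^*$ is *ordinary* if $p(u^*)=p$.

The derivative $D\pi(u^*)$ is the identity on $\ker A^T$. Hence $s=\pi(u)\in\Lambda$ and $w=Q(u-u^*)$ are smooth coordinates near $u^*$. In these coordinates the method reads

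$$\text{(3)}\qquad s_{k+1}=s_k+\Psi(e_k,s_k,w_k),\qquad w_{k+1}=\Phi(e_k,s_k,w_k),$$

where $\Psi(0,s,w)=0$ and $\|\Phi(0,s,w)\|\le\alpha\|w\|$. Choose a box

$$\mathcal D:\qquad \|e\|\le\delta_0,\quad s\in\Sigma=\Lambda\cap\mathcal B_{\rho_0},\quad\|w\|\le\rho_0 .$$

We take it so small that $W$ maps it into a ball about $u^*$ on which the coordinates are valid, and that on it

$$\text{(4)}\qquad \|\partial_w\Phi\|\le\beta,\qquad\|\Phi\|\le\beta\|w\|+K\|e\|\le\rho_0,\qquad\|\partial_{(s,w)}\Psi\|\le K\|e\| .$$

The set $\Sigma$ may later be replaced by a smaller ball without changing the constants.

Now freeze $s\in\Sigma$. For errors of norm at most $\delta_0$ define

$$\text{(5)}\qquad \tilde w_0=0,\qquad\tilde w_{j+1}=\Phi(e_j,s,\tilde w_j),\qquad Y_k(s,\mathbf e)=\Psi(e_k,s,\tilde w_k).$$

The function $Y_k$ depends only on $s$ and $e_0,\dots,e_k$. The next three lemmas are the tools for Sections III and IV.

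LEMMA 2.5. *We have $p(s)\ge q$ if and only if, for every $k$, all derivatives of $Y_k(s,\cdot)$ of order less than $q$ vanish at $\mathbf e=0$. In this case, for strings of length $N$,*

$$\Pi(s,t\mathbf e)-s=\sum_{k<N}Y_k(s,t\mathbf e)+O(t^{q+1}).$$

Proof. Run (3) from $(s,0)$ with errors $te_j$, and suppose that $s_j-s=O(t^q)$ for $j\le k$. Then $w_k-\tilde w_k=O(t^q)$, and the last inequality of (4) gives

$$s_{k+1}-s_k=Y_k(s,t\mathbf e)+O(t^{q+1}).$$

If $p(s)\ge q$, the supposition holds for every $k$, so $Y_k(s,\cdot)$ is $O(t^q)$ along every ray. Conversely, if all $Y_k(s,\cdot)$ have this property, the supposition follows by induction on $k$. Summing over $k$ gives the expansion. ∎

By Lemma 2.5 the sets $\{s:p(s)\le q\}$ are open in $\Lambda$. In any open subset of $\Lambda$ near $u^*$, the points where $p(s)$ is least therefore form a nonempty open set. So the multipliers which are not ordinary form a nowhere dense set.

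In the analytic case the Taylor coefficients of $Y_k(s,\cdot)$ are analytic in $s$. Then $p(s)=p$ outside a proper analytic subset of $\Sigma$, and $p=\infty$ implies that every $Y_k$ vanishes identically.

Given $q$, fix $\gamma\in(0,1)$ with $\gamma^q>\beta$ and put $|\mathbf e|_k=\max_{j\le k}\gamma^{k-j}\|e_j\|$. Observe that

$$\text{(6)}\qquad \sum_{k<n}|\mathbf e|_k^q\le(1-\gamma^q)^{-1}\sum_{k<n}\|e_k\|^q .$$

LEMMA 2.6. *If $s\in\Sigma$ and $p(s)\ge q$, then, with $K$ independent of $s$ and $k$,*

$$\|Y_k(s,\mathbf e)-Y_k(s,\mathbf e')\|\le K\,(|\mathbf e|_k+|\mathbf e'|_k)^{q-1}\,|\mathbf e-\mathbf e'|_k .$$

Proof. We claim that for $1\le i\le q$ the derivatives with respect to $\mathbf e$ satisfy

$$\|D^i\tilde w_{k+1}[\mathbf h^1,\dots,\mathbf h^i]\|\le K_i\,|\mathbf h^1|_k\cdots|\mathbf h^i|_k .$$

We use induction on $i$, and for fixed $i$ induction on $k$. By the chain rule the derivative on the left equals $\partial_w\Phi\cdot D^i\tilde w_k[\mathbf h^1,\dots,\mathbf h^i]$ plus finitely many other terms. Each of these is a bounded multilinear form applied to some of the vectors $h^l_k$ and to derivatives of $\tilde w_k$ of lower order, and each $\mathbf h^l$ occurs in it exactly once.

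Now $\|h_k\|\le|\mathbf h|_k$ and $|\mathbf h|_{k-1}\le\gamma^{-1}|\mathbf h|_k$. So the left side is at most $(\beta\gamma^{-i}K_i+K')\prod_l|\mathbf h^l|_k$, where $K'$ depends only on $\Phi$, $\gamma$ and $K_1,\dots,K_{i-1}$. The choice $K_i=K'/(1-\beta\gamma^{-i})$ proves the claim.

By the chain rule, bounds of the same form hold for $Y_k$. Lemma 2.5 and Taylor's formula then give $\|DY_k(s,\mathbf e)\mathbf h\|\le K|\mathbf e|_k^{q-1}|\mathbf h|_k$. Integrate this along the segment from $\mathbf e'$ to $\mathbf e$. ∎

For a sequence $(e_k,s_k,w_k)$ we abbreviate $\Psi_k=\Psi(e_k,s_k,w_k)$ and $\Phi_k=\Phi(e_k,s_k,w_k)$.

LEMMA 2.7. *Suppose that for $k<n$ we have $(e_k,s_k,w_k)\in\mathcal D$, $\|e_k\|\le\delta$ and*

$$\|s_{k+1}-s_k-\Psi_k\|+\|w_{k+1}-\Phi_k\|\le\mu_k .$$

*Then*

$$\text{(7)}\qquad \sum_{k<n}\|\Psi_k-Y_k(s_k,\mathbf e)\|\le K\delta\Big(\|w_0\|+\sum_{k<n}(\|\Psi_k\|+\mu_k)\Big).$$

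*If $p(s)\ge q$ on $\Sigma$ and $\delta$ is small enough, then*

$$\text{(8)}\qquad \sum_{k<n}\|\Psi_k\|\le K\sum_{k<n}\|e_k\|^q+K\delta\Big(\|w_0\|+\sum_{k<n}\mu_k\Big).$$

*If all $Y_k$ vanish identically, the first sum on the right of (8) may be omitted.*

Proof. Fix $k<n$ and form (5) with $s=s_k$. For $j<k$,

$$\|w_{j+1}-\tilde w_{j+1}\|\le\beta\|w_j-\tilde w_j\|+K\|s_j-s_k\|+\mu_j,\qquad\|s_j-s_k\|\le\sum_{l=j}^{k-1}(\|\Psi_l\|+\mu_l).$$

Iterating and exchanging the order of summation, we get

$$\|w_k-\tilde w_k\|\le\beta^k\|w_0\|+K\sum_{l<k}\beta^{k-1-l}(\|\Psi_l\|+\mu_l).$$

By (4), $\|\Psi_k-Y_k(s_k,\mathbf e)\|\le K\delta\|w_k-\tilde w_k\|$, and summation gives (7).

Lemma 2.6 with $\mathbf e'=0$ gives $\|Y_k(s_k,\mathbf e)\|\le K|\mathbf e|_k^q$. Use (6), and take $\delta$ so small that the term $K\delta\sum\|\Psi_k\|$ in (7) can be absorbed. This proves (8) and the last assertion. ∎

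**III. Convergence with approximate minimization.** By (4), the distance to $\Lambda$ tends to zero with the errors as long as the iterates stay near $u^*$. At a regular point nothing more is needed. Otherwise the errors also move the multipliers along $\Lambda$, and this motion is not damped. The exponent decides whether it accumulates.

PROPOSITION 3.1. *Let (A1) and (A2) hold, and let $p$ be the exponent of $U$ at $u^*$.*

(i) *Let $q\le p$ be a positive integer. For every $\rho>0$ there are $\delta_1,\delta_2>0$ such that the conditions*

$$\|u^0-u^*\|\le\delta_1,\qquad\sum_k\|e_k\|^q\le\delta_2$$

*imply that $u^k\in\mathcal B_\rho$ for all $k$, $x^k\to x^*$, and $u^k\to u^\infty$ for some $u^\infty\in\Lambda$. Moreover,*

$$\text{(9)}\qquad d(u^k)\le\beta^kd(u^0)+K\sum_{j<k}\beta^{k-1-j}\|e_j\|,\qquad\|u^k-u^\infty\|\le K\Big(d(u^k)+\sum_{j\ge k}\|e_j\|^q\Big).$$

(ii) *If $x^*$ is regular, or if $p=\infty$ in the analytic case, it is enough in* (i) *that $\|e_k\|\le\delta_2$ and $e_k\to0$. The last sum in (9) may then be omitted.*

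(iii) *Let $p<\infty$ and let $u^*$ be ordinary. There is $\rho>0$ with the following property. For every nonincreasing sequence $\varepsilon_k\ge0$ with $\sum\varepsilon_k^p=\infty$ there are errors with $\|e_k\|\le\varepsilon_k$ such that, whatever $k_0$ is, no sequence $\{u^k\}_{k\ge k_0}$ satisfying $u^{k+1}=W(e_k,u^k)$ stays in $\mathcal B_\rho$.*

Proof. (i) Shrink $\Sigma$ so that $p(s)\ge q$ on it. Suppose that $s_k\in\Sigma$ for $k<n$. Then (4) gives the first estimate of (9) for $k\le n$, and (8) with $\mu_k=0$ gives

$$\sum_{k<n}\|s_{k+1}-s_k\|\le K(\delta_1+\delta_2).$$

Recall that $\|u^k-s_k\|\le Kd(u^k)$. For small $\delta_1,\delta_2$ it follows that $s_n\in\Sigma$ and $u^n\in\mathcal B_\rho$, so by induction this holds for all $n$.

Hence $s_k$ converges to some $u^\infty\in\Lambda$ and $d(u^k)\to0$. Therefore $u^k\to u^\infty$, and $x^k\to x^*$ by (2). Applying (8) from the index $k$ onward gives the second estimate of (9).

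(ii) In both cases all $Y_k$ vanish identically. The same argument applies with the last assertion of Lemma 2.7.

(iii) Shrink $\Sigma$ so that $p(s)\ge p$ on it. As $p(u^*)=p$, there is a string $\mathbf a=(a_0,\dots,a_{N-1})$ with $\|a_i\|\le1$ for which $\Pi(u^*,t\mathbf a)-u^*$ is not $O(t^{p+1})$. By Lemma 2.5,

$$Y_i(s,t\mathbf a)=t^pv_i(s)+O(t^{p+1})\qquad(i<N)$$

uniformly on $\Sigma$, where the $v_i$ are continuous and $v=\sum_iv_i(u^*)\ne0$. Choose a linear functional $\ell$ with $\ell(v)=1$. Shrink $\Sigma$ again so that $|\ell(v_i(s)-v_i(u^*))|\le1/(4N)$ on it. Choose $\rho$ so that all points of $\mathcal B_\rho$ have $s\in\Sigma$ and $\|w\|\le\rho_0$.

We repeat the string $\mathbf a$, separating the copies by runs of exact steps. Let an integer $J>N$ and a small $\tau>0$ be given; they will be fixed below. For $b=0,1,\dots$ put

$$t_b=\min(\tau,\varepsilon_{(b+1)J}),\qquad e_{bJ+i}=t_ba_i\quad(0\le i<N),\qquad e_{bJ+i}=0\quad(N\le i<J).$$

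By monotonicity, $\|e_k\|\le\varepsilon_k$ and $\sum_bt_b^p=\infty$.

Suppose that a sequence generated with these errors stays in $\mathcal B_\rho$ from some index on. Discarding finitely many blocks, we may assume that this index is $0$. Put $\Theta_n=\sum_{b<n}t_b^p$. In what follows $K$ may depend on $\mathbf a$ and $\ell$, but not on $J$ or $\tau$.

Let $k=bJ+i$ with $i<N$, and let $\mathbf e'$ be obtained from $\mathbf e$ by replacing all entries before $bJ$ by zero. Since $\Phi(0,s,0)=0$, we have $Y_k(s,\mathbf e')=Y_i(s,t_b\mathbf a)$. If $b=0$, then $\mathbf e'=\mathbf e$. If $b\ge1$ and $k'=(b-1)J+N-1$, then $|\mathbf e-\mathbf e'|_k\le\gamma^{J-N}|\mathbf e|_{k'}$. Lemma 2.6 with $q=p$ gives

$$\|Y_k(s_k,\mathbf e)-Y_i(s_k,t_b\mathbf a)\|\le K\gamma^{J-N}\big(|\mathbf e|_k^p+|\mathbf e|_{k'}^p\big).$$

Each $k'$ occurs $N$ times. By (6), the sum of these differences over the first $n$ blocks is at most $K\gamma^{J-N}\Theta_n$. At the indices with $N\le i<J$ we have $Y_k=0$. Hence

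$$\sum_{k<nJ}\ell\big(Y_k(s_k,\mathbf e)\big)\ge\Big(\tfrac34-K\tau-K\gamma^{J-N}\Big)\Theta_n .$$

By (7) and (8) with $\mu_k=0$ and $\delta=\tau$, replacing $Y_k(s_k,\mathbf e)$ by $\Psi_k=s_{k+1}-s_k$ changes this sum by at most $K\tau(\|w_0\|+\Theta_n)$. Now fix $J$ large and $\tau$ small. We obtain

$$\ell(s_{nJ}-s_0)\ge\tfrac12\Theta_n-K\|w_0\|\longrightarrow\infty,$$

which is impossible because $\Sigma$ is bounded. ∎

The tails of a convergent series are small. So at an ordinary multiplier with $p<\infty$, nonincreasing tolerances guarantee local convergence from some index on if and only if $\sum\varepsilon_k^p<\infty$. The next example shows that all exponents occur and that neither restriction in (iii) can be dropped.

EXAMPLE 3.2. Let $n=1$, $f=0$, $g(x)=(x,0)^T$, $C=1$ and $u^*=0$. Then $e=x+u_1=\nabla_xL$. Consider the formulae

$$U=\big(u_1+x,\ u_2+\varphi(e,u)\big),\qquad\varphi(0,u)=0 .$$

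They all have the same exact step $V(u)=(0,u_2)$.

(a) For $\varphi=e^q$ the exponent is $q$, and for $\varphi=0$ it is $\infty$.

(b) For $\varphi=eu_1$ we have $u_2^{k+1}-u_2^k=e_ke_{k-1}$ for $k\ge1$, so $p=2$. Yet errors which vanish at every other step cause no drift after the first step. Hence monotonicity is needed.

(c) For $\varphi=-e^2u_2$ we have $p=2$ and $p(u^*)=\infty$. Here $u_2^{k+1}=(1-e_k^2)u_2^k$ converges for all small errors. Hence it is needed that $u^*$ be ordinary.

**IV. Anchored update formulae.** One way to prevent the drift is to postpone the update until a relative test, such as that of [2], is passed. Example 3.2(c) suggests another way, which accepts every approximate solution and lets the errors pull the multipliers back. For a vector $\bar u$ and a number $\theta>0$ put

$$\text{(10)}\qquad \hat U(x,u,C)=(1-\lambda)\,U(x,u,C)+\lambda\bar u,\qquad\lambda=\|\nabla_xL(x,u,C)\|^\theta .$$

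This is an update formula with the same exact step as $U$. One may take $\bar u=u^0$. The value $\theta=1/2$ is admissible below for every formula.

PROPOSITION 4.1. *Let (A1) and (A2) hold for $U$, and let $0<\theta<p$. For every $\rho>0$ there are $\delta_1,\delta_2>0$ such that, if*

$$\|u^0-u^*\|\le\delta_1,\qquad\|\bar u-u^*\|\le\delta_1,\qquad\|e_k\|\le\delta_2,\qquad e_k\to0,$$

*then the method with $\hat U$ stays in $\mathcal B_\rho$, $x^k\to x^*$, and $u^k$ converges to a multiplier. If $\sum\|e_k\|^\theta=\infty$, the limit depends neither on $u^0$ nor on the errors. It is the unique multiplier $\bar s$ near $u^*$ with $D\pi(\bar s)(\bar u-\bar s)=0$.*

Proof. We keep the coordinates and the maps $\pi,\Psi,\Phi$ belonging to $U$. Take an integer $q$ with $\theta<q\le p$, and shrink $\Sigma$ so that $p(s)\ge q$ on it.

Put $Z(s)=s+D\pi(s)(\bar u-s)$ for $s\in\Sigma$. If $\sigma$ is the orthogonal projection of $\bar u$ on $\Lambda$, then $Z(s)=\sigma+D\pi(s)(\bar u-\sigma)$. So for small $\delta_1$ the map $Z$ sends $\Sigma$ into itself and has Lipschitz constant at most $1/2$. Its fixed point is $\bar s$, and $\|\bar s-u^*\|\le K\delta_1$.

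Let $\lambda_k$ be the weight at step $k$. By (2) it is comparable to $\|e_k\|^\theta$, and we may assume that $\lambda_k\le1$. We have $u^{k+1}=y+\lambda_k(\bar u-y)$, where $y=W(e_k,u^k)=s_k+O(\|e_k\|+\|w_k\|)$. Expanding $\pi$ at $y$, we find that as long as the iterates are in $\mathcal D$,

$$w_{k+1}=\Phi_k+O(\lambda_k),\qquad s_{k+1}=(1-\lambda_k)s_k+\lambda_kZ(s_k)+\zeta_k,$$

$$\zeta_k=\Psi_k+O\big(\lambda_k(\lambda_k+\|e_k\|+\|w_k\|)\big).$$

In particular Lemma 2.7 applies with $\mu_k=K\lambda_k$, and

$$\text{(11)}\qquad\|w_{k+1}\|\le\beta\|w_k\|+K(\|e_k\|+\lambda_k).$$

Let a small $\omega>0$ bound $\|e_k\|$ and $\|w_k\|$ for the indices $k\ge k_0$ under consideration. Then $\|e_k\|^q\le K\omega^{q-\theta}\lambda_k$. Applying (8) from any index $j\ge k_0$, we get

$$\text{(12)}\qquad\sum_{k=j}^{n-1}\|\zeta_k\|\le\kappa\Big(1+\sum_{k=j}^{n-1}\lambda_k\Big),\qquad\kappa=K(\omega+\omega^\theta+\omega^{q-\theta}).$$

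The numbers $c_k=\|s_k-\bar s\|$ satisfy $c_{k+1}\le(1-\lambda_k/2)c_k+\|\zeta_k\|$. By (12) we always have $c_{k+1}\le c_k+2\kappa$. Moreover, if $c_k\ge4\kappa$ for $j\le k<n$, then

$$\text{(13)}\qquad c_n\le c_j+\kappa-\kappa\sum_{k=j}^{n-1}\lambda_k .$$

Considering the last index at which $c_k<4\kappa$, we see that once $c_k$ has fallen below $4\kappa$, it never again exceeds $7\kappa$. In every case $c_n\le\max(c_{k_0}+\kappa,\,7\kappa)$.

First take $k_0=0$. By (11) we may use $\omega=K(\delta_1+\delta_2+\delta_2^\theta)$. For small $\delta_1,\delta_2$ the bound on $c_n$ shows by induction that the iterates stay in $\mathcal D$ and in $\mathcal B_\rho$. Then (11) gives $w_k\to0$, and (2) gives $x^k\to x^*$.

If $\sum\lambda_k<\infty$, then $\sum\|\zeta_k\|<\infty$ by (12), and $s_k$ converges. If $\sum\lambda_k=\infty$, then (13) forces $c_k$ below $4\kappa$, so $\limsup c_k\le7\kappa$. Taking $k_0$ large makes $\kappa$ arbitrarily small, and therefore $s_k\to\bar s$. In both cases $u^k$ has the same limit as $s_k$. ∎

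The restriction $\theta<p$ cannot be relaxed in general. In Example 3.2(a) take $\theta\ge p$, $\bar u=u^0=0$ and $0<e_k\le1/4$. While $0\le u_2^k\le1/2$, each step increases $u_2^k$ by at least $e_k^p/4$. So the iterates leave $\mathcal B_{1/2}$ whenever $\sum e_k^p=\infty$.

**V. The classical update formulae.** Put $S=AB^{-1}A^T$. In this section we assume (A1) and

(A3) $\|(I-CS)Q\|<1$.

The multiplier $u^*$ is called *noncritical* if no nonzero $\xi\in\ker A$ has $\nabla^2_{xx}F(x^*,u^*)\xi\in\operatorname{range}A^T$. The second-order sufficient condition implies this property. The following lemma is a linear form of the analysis in [4]; we include the short proof.

LEMMA 5.1. *If $u^*$ is noncritical, then (A1) and (A3) hold for all large $C$.*

Proof. On $R^n\times\operatorname{range}A$ consider the linear map

$$(\xi,\eta)\mapsto\big(\nabla^2_{xx}F(x^*,u^*)\xi+A^T\eta,\ A\xi-\eta/C\big).$$

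It is invertible when $1/C$ is replaced by $0$, so its inverse is uniformly bounded for large $C$. If $B\xi=0$, then $(\xi,CA\xi)$ lies in its kernel, so $\xi=0$. For $z\in\operatorname{range}A$ it sends $(-B^{-1}A^Tz,\,(I-CS)z)$ to $(0,-z/C)$. Hence $\|(I-CS)Q\|=O(1/C)$. ∎

At a nonregular point the projection, Buys and Tapia formulae involve singular matrices. We replace the inverses by truncated ones, a device known from Newton-type methods for degenerate problems [15], [16].

Let $r=\|g(x)\|+\|\nabla_xL(x,u,C)\|$. For a symmetric matrix $M$, let $M^\dagger$ be obtained by inverting the eigenvalues of modulus greater than $\sqrt r$ and replacing the others by zero. With $H=\nabla^2_{xx}L(x,u,C)^{-1}$ and $G=\nabla g^TH\nabla g$, define

$$U_{HP}=u+Cg,\qquad U_P=u-(\nabla g^T\nabla g)^\dagger\nabla g^T\nabla_xF,$$

$$U_B=u+G^\dagger g,\qquad U_T=u+G^\dagger(g-\nabla g^TH\nabla_xL).$$

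No knowledge of the rank of $A$ is needed. Near a regular point these are the four formulae listed in [1].

PROPOSITION 5.2. *Under (A1) and (A3), all four formulae satisfy (A2) and have $p\ge2$, and $D\pi=P$ on $\Lambda$ near $u^*$. Tapia's formula has $p\ge3$.*

Proof. The map $u\mapsto g(x(u))$ vanishes on $\Lambda$. Its derivative at $u^*$ is $-S$, which is injective on $\operatorname{range}A$ by (A3). So $d(u)\le K\|g(x(u))\|$, and (2) gives $\|x-x^*\|\le Kr$.

At $x=x^*$, and for $u$ near $u^*$, both $G$ and $\nabla g^T\nabla g$ have kernel $\ker A^T$. Thus near $(x^*,u^*)$ each of them has $\dim\ker A^T$ eigenvalues of size $O(r)$, while the other eigenvalues stay away from zero. The truncation removes exactly the first group. Consequently the truncated inverses are smooth, being contour integrals of the resolvent.

The spectral projector $E(x,u)$ of $G$ for the second group is smooth as well, and $PE(x^*,u)=0$. Since $U_T-u$ lies in its range,

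$$\text{(14)}\qquad\|P(U_T-u)\|\le K\|x-x^*\|\,\|U_T-u\| .$$

Let $\sigma$ be the orthogonal projection of $u$ on $\Lambda$ and put $w=u-\sigma$. Let $B_\sigma$ and $S_\sigma$ be the matrices $B$ and $S$ formed at $\sigma$, and let $^+$ denote the Moore–Penrose inverse. Up to terms $O((\|e\|+\|w\|)^2)$ we have $g=Ae-S_\sigma w$ and $\nabla_xL=B_\sigma e$. To the same accuracy,

$$\text{(15)}\qquad\begin{aligned}U_{HP}-u&=C(Ae-S_\sigma w), & U_P-u&=C(Ae-S_\sigma w)-(AA^T)^+AB_\sigma e,\\ U_B-u&=S_\sigma^+Ae-w, & U_T-u&=-w .\end{aligned}$$

Setting $e=0$ proves (A2). All right sides lie in $\operatorname{range}A$, so in each case $P(U-u)=O((\|e\|+\|w\|)^2)$. Summing along the exact iteration gives

$$\text{(16)}\qquad\pi(u)=\sigma+O(d(u)^2),$$

and hence $D\pi=P$ on $\Lambda$.

Now start at $s\in\Lambda$ with a string of $N$ errors $te_k$. Then $d(u^k)=O(t)$ and $P(u^N-s)=O(t^2)$, so (16) gives $p(s)\ge2$.

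For Tapia's formula, (15) gives $d(u^k)=O(t^2)$ and $u^{k+1}-u^k=O(t^2)$, while $x^k-x^*=O(t)$. By (14), $P(u^N-s)=O(t^3)$, and (16) gives $p(s)\ge3$. ∎

EXAMPLE 5.3. Let $n=1$, $f(x)=x^3/3$, $g(x)=(x,x^2)^T$, $C=1$, $x^*=0$ and $u^*=0$. Then $\Lambda=\{u_1=0\}$, and (A1) and (A3) hold. With $\nu=(1,2x)^T$ and primes denoting derivatives in $x$,

$$L'=u_1+(1+2u_2)x+x^2+2x^3,\qquad G^\dagger=L''\nu\nu^T/\|\nu\|^4 .$$

Near the origin, each step of Buys' formula increases $u_2$ by $2L''x^2(1+2x^2)/\|\nu\|^4\ge x^2$. So a single error $t$ moves the limit by at least $t^2$, and $p(s)=2$.

A step of Tapia's formula from $s\in\Lambda$ with error $t$ equals

$$\nu\,(L''\nu^Tg-\|\nu\|^2L')/\|\nu\|^4=\big(t^2+O(t^3)\big)(1,2t)^T .$$

By (16), $\Pi(s,t)-s=(0,2t^3)^T+O(t^4)$, so $p(s)=3$.

The two formulae have the same exact step. Nevertheless, small tolerances proportional to $(k+1)^{-2/5}$ guarantee local convergence for Tapia's formula and do not guarantee it for Buys' formula.

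Since $p\ge3$ for $U_T$, the weight in (10) may be the square of the gradient norm. This is small enough to preserve the second-order rate. Fast convergence without regularity is known for Newton-type methods [15]. The point of the next result is that the same formula also tolerates arbitrarily slow decay of the errors.

COROLLARY 5.4. *Let (A1) and (A3) hold, and use the formula*

$$\hat U_T=U_T+\|\nabla_xL\|^2(\bar u-U_T).$$

*Let $u^0$ and $\bar u$ be close enough to $u^*$, and let the errors be small enough and tend to zero. Then $x^k\to x^*$, $u^k\to u^\infty\in\Lambda$, and*

$$\text{(17)}\qquad d(u^{k+1})\le K\big(d(u^k)^2+\|e_k\|^2\big).$$

*If $\sum\|e_k\|^2=\infty$, then $u^\infty$ is the multiplier nearest to $\bar u$. The convergence of $u^k$ is Q-superlinear if $\|e_k\|^2=o(d(u^k))$. It is Q-quadratic if $\|e_k\|=O(d(u^k))$, and in particular under the test*

$$\|\nabla_xL(x^k,u^k,C)\|\le\eta\|g(x^k)\|$$

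*with a sufficiently small constant $\eta>0$.*

Proof. Convergence and the description of the limit follow from Propositions 4.1 and 5.2 with $\theta=2$. From (2) and (15) we obtain (17) and

$$\|u^{k+1}-u^k\|\le K\big(d(u^k)+\|e_k\|^2\big).$$

Under either condition on the errors, $d(u^k)$ eventually decreases at least geometrically. Summing the steps gives $d(u^k)\le\|u^k-u^\infty\|\le Kd(u^k)$ for large $k$, and the rates follow from (17).

Finally, the test and (2) give $\|e_k\|\le K\eta(\|e_k\|+d(u^k))$. For small $\eta$ this implies $\|e_k\|\le d(u^k)$. ∎
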